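# From Certifying to Training: How Far a Subsample Can See

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting a configuration on a subsample means vouching for the accuracy of a model that was never trained. We determine how much data this can save over training. Consider any test that reads $s$ i.i.d. rows with $k$ possible labels and certifies that accuracy $a$ is attainable, giving a false certificate with probability at most $\delta$ however the labels are distributed. We turn the test, as a black box, into a learner that reaches accuracy $a-\epsilon$ on every distribution the test accepts with probability at least $1/2$.

For fixed $\epsilon$, $e^{-s}\le\delta\le1/8$ and $k\le2^s$, the learner uses $O(s^2\log k/\log(1/\delta))$ rows and $\mathrm{poly}(s,k,1/\delta)$ calls to the test. For any fixed $r$, a second learner makes only $\mathrm{poly}(s,k)$ calls, at the price of a factor $O(s^{1/r})$ in rows. Neither learner assumes a hypothesis class or confines its output to one. When $s$ exceeds a constant multiple of $\log(1/\delta)$, the first row count is optimal up to a constant, both for binary accuracy and for $k=2^b$ labels scored bit by bit.

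## 1 Introduction

Training every candidate configuration on a large dataset is expensive. Huang, Wang, Ding and Chaudhuri (2018) proposed ABC, which uses small probes to bound the accuracy each configuration would have after full training, and prunes with these bounds. Their bounds need two assumptions about the learner, called fitness and exploitativeness. Their lower bound is the test accuracy of a model trained on the subsample, less a confidence term, so it promises only what has already been achieved.

A better estimator could promise more. Suppose the label is an unknown function of a uniformly distributed feature with $d$ values. A sample of $O(\sqrt d)$ rows contains repeated values, and their agreement shows that the label is predictable. Learning to predict it takes $\Omega(d)$ rows. Kong and Valiant (2018) found a similar gap for linear models. This raises two questions about every possible successor of ABC:

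*(a) Data:* how far beyond its own sample size can a valid confidence bound see?

*(b) Time:* can a fast procedure vouch for an accuracy that no fast learner can reach?

We answer both for i.i.d. rows and finitely many labels. The idea is that a valid certificate has to reject synthetic data whose labels are hard to predict. If it also accepts the real data, it separates real labels from synthetic ones, and this can be used to improve the model that generated the synthetic labels.

Write $L=\ln(1/\delta)$. For fixed tolerance $\epsilon$, $\ln 8\le L\le s$ and $k\le 2^s$, we prove the following.

- An accuracy certified from $s$ rows can be attained, up to $\epsilon$, from $O(s^2\log k/L)$ rows with $\mathrm{poly}(s,k,1/\delta)$ calls to the certificate (Theorem 1).
- For each fixed $r$, it can be attained from $O(s^{2+1/r}\log k/L)$ rows with $\mathrm{poly}(s,k)$ calls, even when $\delta$ is exponentially small (Theorem 2).
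- Both results apply to every valid lower confidence bound on the full-data accuracy of any learner. They also apply to every selector that correctly compares that learner with a baseline of adjustable accuracy (Corollary 1).
- The rate $s^2\log k/L$ cannot be improved when $s\ge10^5L$, for binary accuracy and for per-bit accuracy with $k=2^b$ (Theorem 3).

The closest earlier reductions we know have cubic sample cost and concern a fixed hypothesis class (Kothari and Livni 2018; Daskalakis and Golowich 2024).

## 2 Problem Formulation

**Notions and Notations.** A row is a pair $(x,y)$, where $x$ lies in a countable feature space and $y\in[k]$. Rows are drawn independently from an unknown distribution $P$. A known score $u(\hat y,y)\in[0,1]$ rewards the prediction $\hat y\in[k]$. Ordinary accuracy is the case $u(\hat y,y)=\mathbf 1\{\hat y=y\}$, and we use the word accuracy for any score. For a classifier $h$, let
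$$\mathcal A(h,P)=\mathbb E_P\,u(h(x),y),\qquad \mathcal A^*(P)=\max_h\mathcal A(h,P),$$
where the maximum is over all functions.

A *test* $T$ is a randomized algorithm that reads $s$ rows and accepts or rejects. It is an *$(a,\delta)$-certificate for $P$* if two conditions hold.

- *Soundness.* If $Q$ has the same feature distribution as $P$ and $\mathcal A^*(Q)\le a$, then $T$ accepts a sample from $Q$ with probability at most $\delta$.
- *Acceptance.* $T$ accepts a sample from $P$ with probability at least $1/2$.

Acceptance is required at $P$ alone. The test may reject as soon as one label is changed.

Throughout, $0<\epsilon<1$, $\ln8\le L\le s$ and $2\le k\le2^s$. The notation $O_\epsilon$ hides factors polynomial in $1/\epsilon$. A *step* is a call to $T$, an arithmetic operation on real numbers, or a random draw.

**Problem Definition.**

**Problem 1 (Attaining a Certified Accuracy).** *Given $a,\delta,\epsilon$, rows from $P$, and black-box access to an $(a,\delta)$-certificate for $P$, return with probability at least $4/5$ a classifier $h$ with $\mathcal A(h,P)\ge a-\epsilon$.*

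The classifier may call $T$ with stored coins. Our step bounds cover both training and the evaluation of $h$ at one point.

## 3 Certificate-based Framework

**Overview.** We maintain a *predictor* $p(y\mid x)$. Let $P_p$ be the distribution with real features and labels drawn from $p$. Let $h_p(x)$ maximize $\sum_yp(y\mid x)u(\hat y,y)$ over $\hat y$. The predictor has a real accuracy and a claimed accuracy,
$$\tau=\mathcal A(h_p,P),\qquad \sigma=\mathcal A(h_p,P_p)=\mathcal A^*(P_p).$$
Both are means of computable $[0,1]$-valued functions of a row.

If $\tau$ is high, we are done. If $\sigma$ is high and $\tau$ is low, then $p$ is overconfident and is easily corrected. If $\sigma$ is low, soundness makes $T$ reject $P_p$, although it accepts $P$. We measure progress by the log loss $\ell(p)=-\mathbb E_P\ln p(y\mid x)\ge0$.

A subroutine IMPROVE has *cost $m$ and gain $G$* if, from $p$ and $m$ fresh rows, it returns a predictor $p'$ such that
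$$\mathcal A^*(P_p)\le a-\epsilon/4\quad\Longrightarrow\quad \ell(p)-\mathbb E\,\ell(p')\ge G.$$

**Detailed Algorithm.**

> **Algorithm 1: ATTAIN**
>
> 1. Let $p$ be uniform, and let $K=\lceil10\ln k/\min\{G,\epsilon^2/8\}\rceil$.
> 2. Repeat lines 3–6 for $K$ rounds, then return $h_p$.
> 3. Compute sample means $\hat\tau,\hat\sigma$ on $\lceil32\epsilon^{-2}\ln(40K)\rceil$ fresh rows.
> 4. If $\hat\tau\ge a-7\epsilon/8$, return $h_p$.
> 5. Else, if $\hat\sigma\le a-3\epsilon/8$, replace $p$ by IMPROVE$(p)$.
> 6. Else, replace $p$ by $p'(y\mid x)\propto p(y\mid x)\,e^{-\epsilon u(h_p(x),y)}$.

**Lemma 1 (Correctness).** *With a subroutine of cost $m$ and gain $G$, Algorithm 1 solves Problem 1 using $O(K(m+\epsilon^{-2}\log K))$ rows.*

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $9/10$ every estimate is within $\epsilon/8$ of its mean. In that case a classifier returned in line 4 has accuracy at least $a-\epsilon$.

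Call a round *productive* if it does not return and all estimates so far, including its own, are within $\epsilon/8$. In a productive round $\tau<a-3\epsilon/4$. If line 5 runs, then $\sigma\le a-\epsilon/4$, so the loss falls by at least $G$ in conditional expectation. If line 6 runs, then $\sigma-\tau\ge\epsilon/4$, and Hoeffding's lemma gives
$$\ell(p)-\ell(p')=-\epsilon\tau-\mathbb E_x\ln\sum_yp(y\mid x)e^{-\epsilon u(h_p(x),y)}\ge\epsilon(\sigma-\tau)-\frac{\epsilon^2}8\ge\frac{\epsilon^2}8 .$$

The productive rounds form an initial segment of the run, and the loss starts at $\ln k$ and stays nonnegative. Their expected number is therefore at most $K/10$. By Markov's inequality, all $K$ rounds are productive with probability at most $1/10$. So with probability at least $4/5$, the algorithm returns in line 4 with an accurate estimate. ∎

In both subroutines below, $p'(\cdot\mid x)$ is computed from $x$, the vector $p(\cdot\mid x)$, and data stored during the round. Evaluation costs therefore add up over the rounds. The total number of steps is polynomial in $K$, $m$, $k$, $1/\epsilon$ and the cost of one such update.

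## 4 Betting on Acceptance

The first subroutine reveals real labels to $T$ one at a time and fills the remaining positions with synthetic labels. It favors the labels that make acceptance more likely. On a sample that ends up accepted, the acceptance probability typically grows by a factor of $1/\delta$ or more, and we collect the logarithm of this factor as gain.

**Theorem 1 (Row Bound).** *Problem 1 can be solved with*
$$O_\epsilon\!\left(\frac{s^2\log k}{L}\right)$$
*rows and $\mathrm{poly}(s,k,1/\epsilon,1/\delta)$ steps.*

*Proof.* Draw rows $(x_1,y_1),\dots,(x_s,y_s)$. Let $\Phi(y_1,\dots,y_i)$ be the probability that $T$ accepts the features $x_1,\dots,x_s$ when the first $i$ labels are as given and each later label is drawn from $p(\cdot\mid x_j)$. Put $\Psi=\Phi+\delta$. Then
$$\Psi(y_{<i})=\sum_yp(y\mid x_i)\,\Psi(y_{<i},y).\tag{1}$$

Suppose $\mathcal A^*(P_p)\le a$. Soundness gives $\mathbb E\,\Phi(\emptyset)\le\delta$, so $\mathbb E\ln\Psi(\emptyset)\le\ln2-L$. By concavity, $\ln(v+\delta)\ge-(1-v)L$ for $v\in[0,1]$. Acceptance then gives $\mathbb E\ln\Psi(y_{\le s})\ge-L/2$. Since $L\ge\ln 8$,
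$$\mathbb E\ln\Psi(y_{\le s})-\mathbb E\ln\Psi(\emptyset)\ge L/2-\ln2\ge L/6.\tag{2}$$

Estimate each $\Phi(y_{<i},y)$ from $\lceil(6s/\delta)^2\rceil$ simulated calls, and add $\delta$ to obtain $\hat\Psi_i(y)$. This estimate is unbiased and at least $\delta$, and its standard deviation is at most $\delta/(6s)$. Hence
$$\mathbb E\,\big|\ln\hat\Psi_i(y)-\ln\Psi(y_{<i},y)\big|\le\frac1{6s}.$$
Let $q_i(y)\propto p(y\mid x_i)\hat\Psi_i(y)$. Applying Jensen's inequality and (1) to the normalizing constant gives
$$\mathbb E\ln\frac{q_i(y_i)}{p(y_i\mid x_i)}\ge\mathbb E\ln\Psi(y_{\le i})-\mathbb E\ln\Psi(y_{<i})-\frac1{6s}.$$
By (2), the sum over $i$ is at least $L/6-1/6\ge L/12$.

IMPROVE picks $i$ uniformly and stores the rows, the simulated later labels and the coins. It defines $p'(\cdot\mid x)$ to be $q_i$ computed with $x$ in place of $x_i$. The computation of $q_i$ does not use $y_i$, and a fresh row has the same law as $(x_i,y_i)$. So the subroutine has cost $s$ and gain $L/(12s)$.

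Lemma 1 now applies with $K=O((s/L+\epsilon^{-2})\log k)$. The stated bound follows because $L\le s$ and $\ln k\le s$. ∎

**Discussion.** The tolerance $\epsilon$ affects only lower-order terms. Once $s\ge\epsilon^{-2}(L+\ln s)$, the constant in the row bound is absolute. The number of steps is polynomial in $s,k,1/\epsilon$ when $\delta\ge1/\mathrm{poly}(s)$. The largest savings in rows, however, come from much smaller $\delta$, where simulation cannot see the probabilities $\Phi$ at all.

## 5 Scheduling the Synthetic Share

This section removes the dependence of the running time on $1/\delta$. Acceptance is easy to observe on real data. We therefore start there and raise the share of synthetic rows geometrically.

At each stage we wrap the current test in a *repair* procedure, which exchanges some input rows for real ones in order to keep the test accepting. Each wrapper can multiply the acceptance probability only by a limited factor. Soundness then forces some stage to struggle, and we will read a predictor off that stage.

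Fix an integer $r$ with $1\le r\le\log_2s$. Until the proof of Theorem 2, assume
$$L\ge2\cdot10^4\,r^4/\epsilon,\qquad \mathcal A^*(P_p)\le a-\epsilon/4.\tag{3}$$
Set
$$J=\lceil(10s)^{1/r}\rceil,\qquad\rho=\frac{\epsilon}{4r},\qquad\theta=\frac{\rho}{1-\rho},\qquad\beta=\frac L{4r},\qquad\kappa=\frac1{30r}.$$

Let $M_t=(1-t)P+tP_p$. We sample from $M_t$ by drawing a real row and, with probability $t$, relabeling it according to $p$. The schedule is $t_j=J^{j-r}$ for $0\le j\le r$, so $t_0\le1/(10s)$ and $t_r=1$.

### 5.1 The Repair Procedure

The procedure receives a test $T'$, input rows $S_1,\dots,S_s$, and a *reserve* $R$ of $J-1$ real rows for each position.

It shuffles $S_i$ uniformly with the reserve rows of position $i$, forming a list $B_i$ of $J$ candidates. Let $c_i\in[J]$ be the place of $S_i$ in that list. Let $\Phi(e_1,\dots,e_i)$ be the probability that $T'$ accepts when candidates $e_1,\dots,e_i$ fill the first $i$ positions and independent uniform candidates fill the others. This probability can be estimated without new rows.

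> **Algorithm 2: REPAIR$(T',R)$ on input $S$**
>
> 1. Form the lists $B_1,\dots,B_s$. Run lines 2–4 for $i=1,\dots,s$.
> 2. For each $v\in[J]$, estimate $\Phi(e_{<i},v)$ from $\lceil32s^2\kappa^{-2}\ln(2sJ/\kappa)\rceil$ calls to $T'$. Let $g_i(v)$ be this estimate minus the average of the $J$ estimates.
> 3. Put $\pi_i(v)=(1-\rho)\mathbf 1\{v=c_i\}+\rho/J$ and $Z_i=\sum_v\pi_i(v)\exp(\beta g_i(v))$.
> 4. Choose $e_i=v$ with probability $\pi_i(v)\exp(\beta g_i(v))/Z_i$.
> 5. Put $\Lambda=\prod_i\exp(\beta g_i(e_i))/Z_i$. Accept if $\Lambda\le\exp(2\beta)$ and a fresh call to $T'$ accepts the chosen candidates.

The *reference run* is the same procedure with each $e_i$ drawn from $\pi_i$. The actual run has density $\Lambda$ with respect to the reference run.

Draw independent reserves $R_1,\dots,R_r$ from $P$, and define
$$T_0=T,\qquad T_j=\text{REPAIR}(T_{j-1},R_j).$$
All calls to $T_j$ share the same reserves but use fresh coins. We say that a run of $T_j$ *struggles* if its outermost loop has $\prod_iZ_i<\exp(-\beta\kappa/4)$. Let $w_j$ be the probability of this event for an input sample from $M_{t_j}$. Here and below, probabilities include the draw of the reserves.

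**Lemma 2 (Some Stage Struggles).** *Under (3), $\sum_{j=1}^rw_j\ge1/5$.*

*Proof.* Let $\alpha_j(t)$ be the probability that $T_j$ accepts a sample from $M_t$. Since $st_0\le1/10$, acceptance gives
$$\alpha_0(t_0)\ge0.4.\tag{4}$$

*The last test rarely accepts.* Consider the reference run of $T_j$ on a sample from $M_t$. The chosen candidates are i.i.d. from $M_{t(1-\rho+\rho/J)}$ and independent of $R_1,\dots,R_{j-1}$. By line 5,
$$\alpha_j(t)\le\exp(2\beta)\,\alpha_{j-1}\big(t(1-\rho+\rho/J)\big).$$
Iterating gives $\alpha_r(1)\le\exp(L/2)\,\alpha_0(t)$ for some $t\ge1-r\rho=1-\epsilon/4$. For this $t$ we have $\mathcal A^*(M_t)\le\mathcal A^*(P_p)+(1-t)\le a$. Soundness gives
$$\alpha_r(t_r)\le\exp(-L/2)\le0.1.\tag{5}$$

*A stage that does not struggle loses little.* Run $T_j$ on a sample from $M_{t_j}$. Write $\Phi_0=\Phi(\emptyset)$ and $\Phi_s=\Phi(e_{\le s})$. Uniformly chosen candidates are i.i.d. from $M_{t_j/J}$, so $\mathbb E\,\Phi_0=\alpha_{j-1}(t_{j-1})$.

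Let $E$ be the event that the run does not struggle and that all $sJ$ estimates in line 2 have error at most $\kappa/(8s)$. By Hoeffding's inequality, $\Pr(E)\ge1-w_j-\kappa$.

The average of $\Phi(e_{<i},v)$ over $v$ is $\Phi(e_{<i})$. On $E$, telescoping therefore gives $\sum_ig_i(e_i)\le\Phi_s-\Phi_0+\kappa/4$, and hence
$$\ln\Lambda\le\beta(\Phi_s-\Phi_0)+\beta\kappa/2\le2\beta.$$
In particular, the first condition in line 5 holds on $E$. Changing measure to the reference run and using (3),
$$\Pr(E,\ \Phi_s<\Phi_0-\kappa)=\mathbb E_{\rm ref}\big[\Lambda\,\mathbf 1\{E,\ \Phi_s<\Phi_0-\kappa\}\big]\le\exp(-\beta\kappa/2)\le\kappa.$$

Outside an event of probability $w_j+2\kappa$, the run thus accepts with conditional probability $\Phi_s\ge\Phi_0-\kappa$. Consequently,
$$\alpha_j(t_j)\ge\alpha_{j-1}(t_{j-1})-w_j-3\kappa.$$
Summing over $j$ and using (4), (5) and $3r\kappa=0.1$ completes the proof. ∎

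### 5.2 From a Struggle to a Predictor

A small $Z_i$ means that the input row scored worse than the other candidates. The scores $g_i$ are computed without knowing which candidate in $B_i$ is the input. A real input row is exchangeable with the reserve rows, so it cannot be singled out in this way systematically.

The next lemma makes this quantitative. It is a case of reverse hypercontractivity (Mossel, Oleszkiewicz and Sen 2013), and we include a proof.

**Lemma 3.** *Let $g:[J]\to\mathbb R$ have average zero. Let $\mu$ be the average of $\exp(\beta g)$, and put $Z(c)=(1-\rho)\exp(\beta g(c))+\rho\mu$. Then $Z(c)^{-\theta}\le3$ for every $c$, and the average of $Z(c)^{-\theta}$ is at most $1$.*

*Proof.* Jensen's inequality gives $\mu\ge1$, so $Z(c)\ge\rho$. The first claim follows from $\theta\ln(1/\rho)\le1$.

For $f>0$, put $\zeta=(1-\rho)f+\rho$. We claim that
$$\zeta^{-\theta}\le1-\theta\ln f+\theta\rho(f-1).\tag{6}$$
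Equality holds at $f=1$. The right side minus the left side has derivative
$$\theta\big[\rho+(1-\rho)\zeta^{-1/(1-\rho)}-1/f\big].$$
For $f\le1$, the inequality $\zeta\ge f^{1-\rho}$ bounds the bracket by $\rho(1-1/f)\le0$. For $f\ge1$, the weighted AM–GM inequality bounds it below by $1/\zeta-1/f\ge0$. This proves (6).

Now take $f=\exp(\beta g(c))/\mu$, so that $Z(c)=\mu\zeta$, and average (6) over $c$. The right side averages to $1+\theta\ln\mu\le\mu^\theta$, which gives the second claim. ∎

**Lemma 4.** *Let $\psi$ be a random function from rows to $(0,3]$. Suppose that $\mathbb E_P\,\psi\le1$ and $\mathbb E_{P_p}\ln\psi\ge\gamma$, where both expectations also average over $\psi$. Then $p'(y\mid x)\propto p(y\mid x)\exp(-\psi(x,y)/6)$ satisfies $\ell(p)-\mathbb E\,\ell(p')\ge\gamma/6$.*

*Proof.* Put $v=\psi-1\in(-1,2]$. On this interval, $\exp(-v/6)-1\le-v/6+v^2/36$ and $\ln(1+v)\le v-v^2/6$. Together these give $\exp(-v/6)-1\le-\frac16\ln\psi$. Applying $\ln z\le z-1$ to the normalizing constant,
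$$\ell(p)-\mathbb E\,\ell(p')\ge-\tfrac16\mathbb E_P\,v-\mathbb E_{P_p}\big[\exp(-v/6)-1\big]\ge\tfrac16\mathbb E_{P_p}\ln\psi.\qquad∎$$

**Theorem 2 (Polynomial Time).** *For every integer $1\le r\le\log_2s$, Problem 1 can be solved with*
$$O_\epsilon\!\left(r^5s^{1/r}\cdot\frac{s^2\log k}{L}\right)$$
*rows and $s^{O(r)}\,\mathrm{poly}(k,1/\epsilon)$ steps.*

*Proof.* If $L<2\cdot10^4r^4/\epsilon$, apply Theorem 1 with $\delta$ replaced by $1/8$. Otherwise we construct IMPROVE, and we may assume (3) when bounding its gain.

For the outermost loop of a run of $T_j$, define
$$W_0=1,\qquad W_i=W_{i-1}Z_i^{-\theta},\qquad\varphi_i=\frac{1+W_i}{1+W_{i-1}}.$$
The ratio $\varphi_i$ is a convex combination of $1$ and $Z_i^{-\theta}$, with weights determined by $W_{i-1}$. By Lemma 3 it lies in $(0,3]$.

Pick $j\in[r]$ and $i\in[s]$ uniformly. Draw and store the reserves, the input rows $S_{i'}\sim M_{t_j}$ for $i'\ne i$, and all coins. For a row $z$, let $\varphi(z)$ be the value of $\varphi_i$ when $T_j$ is run with $S_i=z$. Set $\psi=\varphi$ with probability $t_j$, and $\psi\equiv1$ otherwise.

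*Real rows.* Fix $i$ and $j$, and let $z\sim P$. The $J$ rows in $B_i$ are then i.i.d. So $c_i$ is uniform, and it is independent of the lists, the other places $c_{i'}$, the inner reserves and the remaining coins. These determine $g_i$ and $W_{i-1}$. Lemma 3 gives $\mathbb E_P\,\varphi\le1$. It follows that $\mathbb E_P\,\psi\le1$ and, by Jensen's inequality, that $\mathbb E_P\ln\varphi\le0$.

*Synthetic rows.* Fix $j$, let $z\sim M_{t_j}$, and average over $i$. The run is now an ordinary run of $T_j$ on a sample from $M_{t_j}$. When it struggles, $W_s\ge\exp(\theta\beta\kappa/4)$. Using $\mathbb E_P\ln\varphi\le0$,
$$t_j\,\mathbb E_{P_p}\ln\varphi\ \ge\ \mathbb E_{M_{t_j}}\ln\varphi\ =\ \frac1s\,\mathbb E\ln\frac{1+W_s}2\ \ge\ \frac1s\Big(\frac{\theta\beta\kappa}4\,w_j-\ln2\Big).$$
Average this over $j$. Since $\theta\beta\kappa\ge\epsilon L/(480r^3)$, Lemma 2 and (3) give
$$\mathbb E_{P_p}\ln\psi\ge\frac1s\Big(\frac{\epsilon L}{9600\,r^4}-\ln2\Big)\ge\frac{\epsilon L}{2\cdot10^4\,r^4s}.$$

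By Lemma 4, we obtain a subroutine with gain $\Omega(\epsilon L/(r^4s))$. Its cost is at most $rJs=O(rs^{1+1/r})$. Lemma 1 gives the row bound.

Finally, $T_j$ calls $T_{j-1}$ only $\mathrm{poly}(s)$ times. One update of $p(\cdot\mid x)$ evaluates $\psi$ at $k$ rows, so it takes $k\,s^{O(r)}$ steps. ∎

**Remark.** Fixed $r$ gives polynomially many steps. Taking $r=\lfloor\log_2s\rfloor$ gives quasi-polynomially many steps and a row count within $O(\log^5s)$ of Theorem 1.

### 5.3 Consequences for Configuration Selection

We now return to the setting of Huang et al., with ordinary accuracy. A configuration $C$ is trained on $\mathcal D_{tr}$, and its *real test accuracy* $\mathcal A_C$ is measured on $\mathcal D_{te}$. The two sets are independent i.i.d. samples. The learner and the size of $\mathcal D_{tr}$ are arbitrary.

To discuss selection, we add one feature column that $C$ ignores, and let $C_0$ be the baseline that predicts the entry of this column. Put $\xi=\sqrt{L/(2|\mathcal D_{te}|)}$.

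**Corollary 1.** *Let $\delta\le1/24$ and fix a level $v\in[0,1]$. Suppose that one of the following holds.*

1. *An estimator reads at most $s$ rows and outputs $l$, with $\Pr(l>\mathcal A_C)\le\delta$ on every distribution. On $P$, $\Pr(l\ge v)\ge1/2$.*
2. *A selector reads at most $s$ rows. On every distribution, with probability at least $1-\delta$, it returns a member of $\{C,C_0\}$ whose real test accuracy is within $\epsilon$ of the better one. On $P$, $\Pr(\mathcal A_C\ge v)\ge3/4$.*

*Then, within the bounds of Theorem 1 or Theorem 2 and with probability at least $4/5$, one can train a classifier with accuracy at least $v-3\epsilon-3\xi$ on $P$, using the estimator or selector only as a black box.*

*Proof.* Since rows are i.i.d., either procedure can be simulated on a sample of size $s$ by handing it the next row whenever it requests a new one. By Hoeffding's inequality, on any distribution $Q$ we have $\mathcal A_C<\mathcal A^*(Q)+\xi$ except with probability $\delta$.

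In case 1, accepting when $l\ge v$ is therefore a $(v-\xi,2\delta)$-certificate for $P$.

In case 2, put $a=v-2\epsilon-3\xi$. We may assume $a\ge0$. Fill the extra column with the true label with probability $v-\epsilon-\xi$, and with a wrong label otherwise. Accept when the selector returns $C$.

Each of the inequalities $\mathcal A_{C_0}>v-\epsilon-2\xi$ and $\mathcal A_{C_0}<v-\epsilon$ fails with probability at most $\delta$. If $\mathcal A^*(Q)\le a$, then except with probability $2\delta$ it is an error to return $C$. So the test accepts with probability at most $3\delta$. On $P$, it is an error to return $C_0$ with probability at least $3/4-\delta$. So the test accepts with probability at least $3/4-2\delta\ge1/2$. Hence it is an $(a,3\delta)$-certificate for $P$.

Since $3\delta\le1/8$ and $\ln(1/(3\delta))\ge L/2$, Theorems 1 and 2 apply in both cases. ∎

## 6 Optimality

We show that the dependence on $s$, $k$ and $\delta$ in Theorem 1 is optimal in all three parameters at once. The example runs $b$ copies of the repeated-value test from the introduction side by side.

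**Theorem 3 (Lower Bound).** *Let $s\ge10^5L$. Let the labels be $b$-bit strings, so that $k=2^b$, and let the score be the fraction of correct bits. There are a test $T$ and a family of distributions with the following properties.*

1. *$T$ is a $(0.9,\delta)$-certificate for every member of the family.*
2. *Any learner that reaches accuracy $0.8$ with probability $4/5$ on every member needs $\Omega(s^2\log k/L)$ labeled rows, even with unlimited time and unlabeled data.*

*For $b=1$, the test is sound under all feature distributions.*

*Proof.* Let $d=\lfloor s^2b/(800L)\rfloor$ and $\lambda=sb/d$. Then $\lambda\le1/100$ and $\lambda s\ge800L$. Let $x=(x_1,\dots,x_b)$ be uniform on $[d]^b$. Two rows *conflict in coordinate $j$* if they agree on $x_j$ and disagree on $y_j$. The test accepts when there is no conflict.

The family consists of the distributions with $y_j=f_j(x_j)$, for arbitrary functions $f_j:[d]\to\{0,1\}$. The test accepts each of them with probability one.

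*Learning is hard.* Choose the $f_j$ uniformly at random. After $n$ rows, a fresh $x_j$ has been seen with probability at most $n/d$. Otherwise its bit is independent of the data. The expected accuracy is thus at most $1/2+n/(2d)$. A successful learner has expected accuracy at least $0.64$, so $n\ge0.28d$.

*The test is sound.* Let $Q$ have uniform features and $\mathcal A^*(Q)\le0.9$. Put
$$\eta_j(v)=\mathbb E\big[\min\{Q(y_j=0\mid x),Q(y_j=1\mid x)\}\ \big|\ x_j=v\big]\in[0,1/2].$$
Then $\sum_{j,v}\eta_j(v)\ge bd/10$. Let $V_j$ be the set of values of $x_j$ in the first $\lfloor s/2\rfloor$ rows, and put $H=\sum_j\sum_{v\in V_j}\eta_j(v)$.

Each value lies in $V_j$ with probability at least $s/(4d)$, so $\mathbb EH\ge sb/40$. The sum $H$ depends on at most $sb/2$ independent coordinates, each of which changes it by at most $1/2$. McDiarmid's inequality gives $\Pr(H<sb/80)\le\exp(-sb/400)$.

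Fix a first half with $H\ge sb/80$. A later row conflicts with it in coordinate $j$ with probability at least $\sum_{v\in V_j}\eta_j(v)/d$. It does so in two given coordinates with probability at most $(s/d)^2$. By Bonferroni's inequality, it has some conflict with probability at least
$$\lambda/80-\lambda^2/2\ge\lambda/200.$$
The later rows are independent, so the test accepts with probability at most
$$\exp(-sb/400)+\exp(-\lambda s/400)\le2\exp(-2L)\le\delta.$$

*All feature distributions, for $b=1$.* Let $Q$ be any distribution on $[d]\times\{0,1\}$ with $\mathcal A^*(Q)\le0.9$. Put $m_x=\min_yQ(x,y)$, so that $\sum_xm_x\ge0.1$.

A Poisson number of rows with mean $s/2$ has no conflict with probability at most $\exp(-\sum_xF(sm_x/2))$, where
$$F(v)=-\ln\big(1-(1-e^{-v})^2\big)=v-\ln(2-e^{-v}).$$
The function $F$ is increasing and convex, and $F(v)\ge0.99v^2$ for $v\le1/2000$. By Jensen's inequality, the sum is at least $dF(s/(20d))\ge1.98L$.

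The Poisson count is at most $s$ with probability at least $1/2$, and adding rows cannot remove a conflict. So $s$ rows are accepted with probability at most $2\exp(-1.98L)\le\delta$. ∎

**Takeaway.** For binary labels and a fixed tolerance of at most $0.1$, a certificate can look ahead by a factor of order $s/\log(1/\delta)$ in sample size, and no further. At constant confidence it can see as far as $s^2$ rows. At confidence $1-e^{-\Omega(s)}$ it sees only what some learner already achieves with $O(s)$ rows.

## 7 Related Work

**Configuration Selection.** DAUB (Sabharwal, Samulowitz and Tesauro 2016), Successive-halving (Jamieson and Talwalkar 2016) and ABC allocate training effort using partial learning curves. Their analyses concern particular estimators and need conditions on the learners or their curves. Corollary 1 applies to every valid estimator and every learner.

**Estimating Learnability.** Kong and Valiant (2018) estimate the accuracy of the best linear model from fewer rows than are needed to fit it. Jiao, Han and Weissman (2018) give sharp rates for estimating the $L_1$ distance, and hence the Bayes error, on a finite domain. Blum and Hu (2018) obtain larger savings by choosing which labels to query, which our model does not allow. The rate $\sqrt{d\log(1/\delta)}$ behind Theorem 3 is familiar from identity testing (Diakonikolas et al. 2018). Dughmi and Pour (2026) also encounter a quadratic overhead, for learning guarantees that are certified from unlabeled data.

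**Learning from Tests.** Vadhan (2017) and Kothari and Livni (2018) turn refutation algorithms for a hypothesis class into learners. The latter use $O(s^3/\epsilon^2)$ rows, and their test must accept every labeling that correlates with the class. Daskalakis and Golowich (2024) learn a class of VC dimension $d$ from $\tilde O(d^3)$ rows, given an oracle that only says whether a sample is consistent with the class.

That oracle is one example of a certificate. For $s\ge\max\{d,8/\epsilon\}$, the probability that some hypothesis of error at least $\epsilon$ fits $s$ rows is at most $2(2es/d)^d2^{-\epsilon s/2}$ (Blumer et al. 1989). For fixed $\epsilon$ we may thus take $s=O(d)$ and $L=\Omega(s)$, and for fixed $r$ Theorem 2 uses $O(d^{1+1/r})$ rows.

**Techniques.** Algorithm 1 follows the established pattern of improving a model until a distinguisher fails (Vadhan and Zheng 2012; Dwork et al. 2021). Betting with the conditional probability of a rare event goes back to Ville (1939), and betting against exchangeability to Vovk, Nouretdinov and Gammerman (2003). Steering a sample by estimated conditional expectations is the method of computational concentration of measure (Etesami, Mahloujifar and Mahmoody 2020). That method takes time polynomial in the inverse probability of the target event and assumes a sampler for the data. Section 5 removes both requirements for our problem, through the schedule and the shuffled reserves.

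## 8 Discussion and Conclusion

For i.i.d. rows, finitely many labels and a fixed tolerance, we have shown that an accuracy certified from $s$ rows can be attained from $O(s^2\log k/\log(1/\delta))$ rows. This rate is optimal in the worst case, and it can be approached within any fixed power of $s$ in polynomial time. In particular, a polynomial-time certificate always yields a polynomial-time learner when the number of labels is polynomial.

The results have limits. The classifier we build need not belong to the certified configuration, and the polynomial overhead in time is too large for practical use. Every row an estimator reads counts toward $s$, including rows used only for evaluation. The statement about selectors needs the adjustable baseline, since a fixed pair of configurations can sometimes be ranked without any data. Finally, we do not know whether the factor $s^{1/r}$ can be removed in polynomial time when $\delta$ is superpolynomially small.
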